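\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KA}{\mathcal{K}_d^r}
\newcommand{\Qu}{\mathcal{Q}}

\title{Sharp Approximation Rates for Hierarchical RBF-KANs\\ in Depth, Width and Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well hierarchical Kolmogorov--Arnold networks with Gaussian radial basis functions (hierarchical RBF-KANs) approximate functions of $d$ variables whose Kolmogorov--Arnold components have smoothness $r\ge1$. For $r=1$, Xia and Shen gave the rate $N^{-1/10}$ for one block with $N$ Gaussians per node. We consider residual networks with $L$ blocks and about $P$ parameters per block, each of size polynomial in $P$. If the width is at least a multiple of $d$ and $L$ is at least a multiple of $d^2$, we prove that the worst-case uniform error has the exact order
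\[
d^{3/2}\sqrt{\min\{d,\log T\}}\,\Big(\frac{d^2}{T}\Big)^{r},\qquad T=PL^2\log P,
\]
with constants independent of the dimension and the architecture. For one block we obtain the rate $N^{-r}$, and we show that no larger exponent is valid in all dimensions, even with unrestricted parameters.
\end{abstract}

\noindent\textbf{Highlights}
\begin{itemize}
\item Upper and lower bounds match simultaneously in the depth, the width, the number of RBFs and the input dimension.
\item The dependence on the dimension changes when the network size becomes exponential in $d$.
\item For Lipschitz components and fixed $d$, the number of neurons that suffices for accuracy $\varepsilon$ drops from $O(\varepsilon^{-10})$ to $O(\varepsilon^{-1/2})$.
\end{itemize}

\section{Introduction}

Networks of radial basis functions (RBFs) are classical universal approximators \citep{park}. They have recently been combined with Kolmogorov--Arnold networks (KANs), which are modeled on the superposition theorem of \citet{kolmogorov} and have trainable univariate functions on their edges \citep{liu}. In an RBF-KAN, these functions are sums of Gaussians \citep{li}. Qualitative approximation results for such models appear in \citet{chernov} and \citet{chiu}. \citet{xia} introduced the hierarchical RBF-KAN, a composition of blocks that each have the shape of Kolmogorov's formula. Their main theorem states that one block is universal. When the components of the target have bounded first derivatives, they derive the rate $N^{-1/10}$, where $N$ is the number of Gaussians per node. They leave open the effect of additional blocks and the best choice of the width parameters.

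More is known for other activations. Spline KANs attain $N^{-r}$ for components of smoothness $r$, with a constant that depends on the representation \citep{liu}. \citet{lai} obtain $O(d^2/N)$ for fixed inner functions and a Lipschitz outer function. For deep spline KANs on Sobolev balls, \citet{wang} give upper bounds and \citet{ni} give lower bounds. The results closest to ours concern ReLU networks with $L$ layers and $P$ weights per layer. Following \citet{yarotsky}, \citet{shen}, \citet{siegel} and \citet{ou}, \citet{nagler} proved that their optimal error on the $s$-H\"older ball, with bounded weights, is of order $T^{-s/d}$, where $T=PL^2\log P$. ReLU rates can be transferred to many smooth activations if the size of the weights is not controlled \citep{zhang}.

These results do not determine the cost of the dimension for functions with a smooth Kolmogorov--Arnold representation. Such a representation has about $2d^2$ univariate components. Dividing a ReLU network among them and applying Nagler's theorem to each gives the error $d^{4r+2}T^{-r}$. Even a lossless division of $T$, followed by the triangle inequality, gives only $d^{2r+2}T^{-r}$.

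In this work we find the exact order for hierarchical RBF-KANs. Our contributions are the following.
\begin{itemize}
\item We prove the upper bound $d^{2r+3/2}\sqrt{\min\{d,\log T\}}\;T^{-r}$, with a constant that depends only on $r$ (Theorem~\ref{thm:upper}). Any number of Gaussians per node is allowed, and the bound on the parameters does not grow with the depth.
\item We prove a matching lower bound, which includes the factor $\sqrt{\min\{d,\log T\}}$ (Theorem~\ref{thm:lower}). The proofs also give the entropy numbers of the target class with their dependence on $d$.
\item For the single block analyzed by Xia and Shen, we replace the exponent $1/10$ by $1$, or by $r$ for smoother components. This is the best dimension-independent exponent (Theorem~\ref{thm:single}).
\end{itemize}

Section~\ref{sec:main} defines the networks and states the results. Section~\ref{sec:examples} works out three consequences, and Section~\ref{sec:summary} lists what remains open. The theorems are proved in the appendices.

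\section{Optimal approximation ability of the hierarchical RBF-KAN}
\label{sec:main}

We treat networks with many blocks first and the single block afterwards. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ are positive and depend only on $r$. In particular, they do not depend on $d$.

\subsection{Sharp rates for the multi-block hierarchical RBF-KAN}

Let $\Omega=[-1,1]^d$. By Kolmogorov's theorem, every $u\in C(\Omega)$ can be written with continuous components as
\begin{equation}\label{eq:KA}
u(\bm x)=\sum_{q=0}^{2d}\Phi_q\Big(\sum_{p=1}^d\phi_{q,p}(x_p)\Big).
\end{equation}
For $r=k+\gamma$ with $k\in\mathbb N_0$ and $0<\gamma\le1$, let $\|f\|_{C^r}$ be the maximum of $\|f\|_\infty,\dots,\|f^{(k)}\|_\infty$ and the $\gamma$-H\"older constant of $f^{(k)}$. For $r\ge1$, let $\KA$ be the set of functions \eqref{eq:KA} with
\[
\|\phi_{q,p}\|_{C^r[-1,1]}\le1,\qquad \|\Phi_q\|_{C^r(\R)}\le1 .
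\]
After normalization, $\mathcal K_d^1$ contains the functions for which \citet{xia} derive the rate $N^{-1/10}$.

Let $B(t)=e^{-t^2}$. A \emph{block} with $m$ hidden nodes and $N$ Gaussians per node is a map $\bm z\mapsto\bm z'$ of the form
\begin{equation}\label{eq:block}
\begin{aligned}
h_q&=b_q+\sum_p\sum_{j=1}^N w_{qpj}\,B\big(\beta_p(z_p-c_{pj})\big),\qquad q=1,\dots,m,\\
z_i'&=\sum_p s_{ip}z_p+b_i'+\sum_{q=1}^m\sum_{j=1}^N w'_{iqj}\,B\big(\beta_q'(h_q-c'_{qj})\big).
\end{aligned}
\end{equation}
All weights, biases, scales and centers are parameters. As in \citet{xia}, the Gaussians at one node share a scale. We model the ResNet connection by the trainable \emph{shortcut} $(s_{ip})$. A network is \emph{feedforward} if all its shortcuts vanish.

A network is a composition $\R^d\to\R^n\to\dots\to\R^n\to\R$ of $L$ blocks, each with at most $m$ hidden nodes. We call the $n$ intermediate coordinates \emph{channels}. Xia and Shen write $n_0$ for $n$ and $\ell$ for $N$. We assume
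\[
n\ge d,\qquad m\ge(2d+1)n,
\]
which covers both hierarchical choices $m=(2d+1)n$ and $m=(2n+1)n$. Put
\[
P=nmN,\qquad T=PL^2\log P .
\]
A block has at most $9P$ parameters. Let $\mathcal N(M)$ be the set of functions computed by such networks with all parameters in $[-M,M]$, and define
\[
E(M)=\sup_{u\in\KA}\ \inf_{\hat u\in\mathcal N(M)}\|u-\hat u\|_\infty,
\qquad
\varrho_{d,r}(t)=d^{3/2}\sqrt{\min\{d,\log t\}}\,\Big(\frac{d^2}{t}\Big)^r .
\]

\begin{theorem}\label{thm:upper}
For every $r\ge1$ there are constants $A,C_0,C\ge1$ such that, for all $d\ge1$, $N\ge1$, $n\ge C_0d$, $m\ge(2d+1)n$ and $L\ge C_0d^2$,
\[
E(P^A)\le C\,\varrho_{d,r}(T).
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. It builds on bit extraction \citep{bmm,yarotsky} and on multiscale coding as in \citet{siegel}. Three further points are needed. Gaussian networks cannot round exactly, so we store digits in orbits of an expanding map and correct addresses with superattracting fixed points. Next, the $2d+1$ functions of the same variable are stored together, so that $O(d)$ channels can decode all components without loss of capacity. Finally, randomly chosen components are approximated more finely and their corrections are reweighted, which makes the errors cancel.

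\begin{theorem}\label{thm:lower}
Let $r\ge1$, $L\ge d^2$ and $M\ge3$, and put $\mathcal L=\min\{\log(PM),\,\log(PL\log M)\}$. Then
\[
E(M)\ge c\,\varrho_{d,r}(PL^2\mathcal L).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Under the hypotheses of Theorem~\ref{thm:upper}, the two theorems give
\begin{equation}\label{eq:law}
E(P^A)\asymp d^{3/2}\sqrt{\min\{d,\log T\}}\,\Big(\frac{d^2}{PL^2\log P}\Big)^r .
\end{equation}
The same holds for any larger fixed $A$, with constants that also depend on $A$. If $L$ is at most a fixed power of $P$, then parameters of size $\exp(P^A)$ do not improve the order either.

The shortcuts are needed only to keep the parameters small.

\begin{corollary}\label{cor:ff}
After enlarging $A$, $C_0$ and $C$, the error bound of Theorem~\ref{thm:upper} is attained by feedforward networks with parameters bounded by $P^{AL}$. For these networks the order is optimal whenever $L$ is at most a fixed power of $P$.
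\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} with $\lfloor n/2\rfloor$ and $\lfloor m/2\rfloor$, and duplicate every channel. The function
\[
\iota(t)=\frac{B(1+\eta t)-B(1)}{\eta B'(1)}=t+O(\eta t^2)
\]
uses one Gaussian. Replace each shortcut by passing the duplicate channels through $\iota$ in both layers, using the spare hidden nodes. The first block constructed in Appendix~\ref{app:upper} is affine, so its inputs need no duplicates. All values and Lipschitz constants in the original network are at most $P^{CL}$. Hence $\eta=P^{-C'L}$, with $C'$ large, makes the added error smaller than $\varrho_{d,r}(T)$. Optimality follows from Theorem~\ref{thm:lower}, because $\mathcal L=O(\log(PL))$.
\end{proof}

The construction also quantifies universality for all continuous functions. Normalize \eqref{eq:KA} so that $|\phi_{q,p}|\le1$. Let $\delta_\phi$ and $\delta_\Phi$ be the pointwise maxima of the moduli of continuity of the inner functions on $[-1,1]$ and of the outer functions on $[-d,d]$.

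\begin{corollary}\label{cor:cont}
There are absolute constants $C_0,C$ with the following property. If $n\ge C_0d$, $m\ge(2d+1)n$ and $L\ge C_0d^2$, then every $u\in C(\Omega)$ has an approximant $\hat u\in\mathcal N(\infty)$ with
\[
\|u-\hat u\|_\infty\le Cd\,\delta_\Phi\big(\eta+d\,\delta_\phi(\eta)\big),\qquad \eta=d^2/T .
\]
\end{corollary}

\begin{proof}
Extend all components to $\R$ by constants. A function with modulus $\delta$ is within $\delta(\eta)$ of its piecewise linear interpolant of mesh $\eta$, which has Lipschitz constant at most $\delta(\eta)/\eta$. Subtract constants from these interpolants, rescale them, and apply Lemma~\ref{lem:batch} with $r=1$ and a fixed fraction of the depth. With $J\asymp PL^2/d^2$, each inner function is computed with error $C\delta_\phi(\eta)$. The computed inner sums lie in $[-Cd,Cd]$, since $\delta_\phi\le2$. With $J\asymp PL^2/d$, each outer function is computed on that interval with error $C\delta_\Phi(\eta)$. The claim follows from the subadditivity of $\delta_\Phi$.
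\end{proof}

\subsection{The optimal exponent for the single-block hierarchical RBF-KAN}

We now consider one block $\R^d\to\R$ with exactly $2d+1$ hidden nodes. This is the network used in the proof of Theorem~2.1 of \citet{xia}.

\begin{theorem}\label{thm:single}
Let $r\ge1$ and $N\ge1$.
\begin{enumerate}
\item[(a)] For every $u\in\KA$ there is a feedforward block $\hat u$ with $\|u-\hat u\|_\infty\le Cd^{r+1}N^{-r}$.
\item[(b)] If $d\ge3$, there is $u\in\KA$ such that every block $\hat u$, with arbitrary real parameters, satisfies $\|u-\hat u\|_\infty\ge c_{d,r}N^{-rd/(d-1)}$. Here $c_{d,r}>0$ depends only on $d$ and $r$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:single}. Part (a) is the Gaussian counterpart of the spline estimate of \citet{liu} and uses standard tools. Since $rd/(d-1)\to r$, part (b) shows that no exponent larger than $r$ holds for all $d$.

\section{Examples}
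\label{sec:examples}

The following examples are consequences of the proofs. We report no numerical experiments.

\begin{example}[Adding blocks]\label{ex:deep}
Take $r=1$, $N=4$, $n=\lceil C_0d\rceil$ and $m=(2d+1)n$. Then $P\asymp d^3$. For $L\ge C_0d^2$, Eq.~\eqref{eq:law} becomes
\[
E(P^A)\asymp\frac{\sqrt{d\,\min\{d,\log 2L\}}}{L^2\log 2d}.
\]
For fixed $d$, accuracy $\varepsilon$ is therefore reached with $O(\varepsilon^{-1/2})$ neurons, and the parameters are bounded independently of $\varepsilon$. Theorem~\ref{thm:single}(a) uses $O(\varepsilon^{-1})$ neurons, and the estimate of \citet{xia} uses $O(\varepsilon^{-10})$.
\end{example}

\begin{example}[Choosing the hyperparameters]
In the range of Theorem~\ref{thm:upper}, the order of the error depends on $n$, $m$ and $N$ only through their product. For $m=(2n+1)n$ it is proportional to $(n^3NL^2)^{-r}$, up to logarithms and factors depending on $d$. For a total budget $W=PL$ we have $T=W^2(\log P)/P$. The smallest admissible blocks thus give the best order.
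\end{example}

\begin{example}[Comparison with arbitrary encodings]
Let $e_t$ be the infimum of the radii for which $2^t$ balls in $C(\Omega)$ cover $\KA$. Then
\[
e_t\asymp\varrho_{d,r}(t)\qquad\text{for }t\ge Cd^8 .
\]
The lower bound is Lemma~\ref{lem:packing} with $J\asymp t/d^2$. For the upper bound, use the blocks of Example~\ref{ex:deep}, choose $L$ so that $T$ is a small multiple of $t$, and combine Theorem~\ref{thm:upper} with the covering estimate \eqref{eq:cover}. Hence no method that describes its approximants by $O(T)$ bits has a smaller order of error than \eqref{eq:law} in this range.
\end{example}

\section{Summary and conclusion}
\label{sec:summary}

We found the order of the worst-case error of residual hierarchical RBF-KANs on functions with a smooth Kolmogorov--Arnold representation, uniformly in the dimension. Depth doubles the exponent in the number of parameters. The dimension costs a factor $d^{2r+3/2}\sqrt{\log T}$ for $T\le e^d$, and a factor $d^{2r+2}$ for larger $T$.

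Several questions remain. We do not know the exact order when $n<C_0d$ or $L<C_0d^2$, and for one block in a fixed dimension the two exponents in Theorem~\ref{thm:single} differ. The multi-block lower bound needs some bound on the parameters. The construction uses parameters of high precision that depend discontinuously on the target, so it gives no guarantee for gradient training. Finally, we have not treated the random field model of \citet{xia}.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

We assume $L\ge d^2$ and build a network of $O(L)$ blocks with parameters bounded by $P^C$. The theorem follows by replacing $L$ with a fixed fraction of itself and padding with identity blocks. The constant $C_0$ is chosen last. Since $P\ge C_0^2$, we may assume that $P$ exceeds any constant that occurs.

The first block copies $\bm x$ into $d$ channels, and the last block reads one channel. Through its shortcut, a block can copy or erase channels exactly. We reserve $n'=\lfloor n/2\rfloor$ \emph{table channels}. We also form $2d+1$ \emph{lanes} that work in parallel. Each lane has $O(1)$ private channels and $\lfloor m/(2d+1)\rfloor$ hidden nodes. Put
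\[
R=PL,\qquad \Gamma=\lfloor P^{1/4}/32\rfloor .
\]
Because $m\ge(2d+1)^2$ and $P\le m^2N$, a lane has at least $P^{1/4}/2\ge16\Gamma$ Gaussians in the second layer of each block.

A number is \emph{moderate} if its absolute value is at most $R^C$. A quantity is computed \emph{accurately} if the error can be made at most $R^{-a}$ for any prescribed constant $a$. The constants in the size and parameter bounds may then depend on $a$. All values of $a$ used below depend only on $r$. One block computes
\[
\theta(t)=1-B(B(t)).
\]
This function is even, $\theta'<0$ on $(0,\infty)$, and $0\le\theta(t)\le e^{-2t^2}$.

\subsection{Elementary operations}

The first lemma uses band-limiting and deconvolution, as in \citet{hr}.

\begin{lemma}\label{lem:gauss}
Let $s>0$, $K\ge1$ and $\|f\|_{C^s[-1,1]}\le1$. There is a linear combination of at most $K$ Gaussians with a common scale that is within $C_sK^{-s}$ of $f$ on $[-1,1]$. Its parameters are at most $C_sK^{s+2}$. Its scale and centers do not depend on $f$.
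\end{lemma}

\begin{proof}
Constants here depend on $s$. We may assume $K\ge10$. Put $h=5/K$, and extend $f$ to a function supported in $[-2,2]$ with bounded $C^s$ norm. Define $f_h$ by $\hat f_h(\xi)=\hat f(\xi)\zeta(h\xi)$, where $\zeta\in C_c^\infty(-1,1)$ is even and equals $1$ near $0$. The corresponding kernel has vanishing moments of all positive orders, so $\|f-f_h\|_\infty\le Ch^s$.

Choose $\beta>0$ with $(4\beta^2h^2)^{-1}=(s+1)\log(1/h)$. The Fourier transform of $B(\beta\,\cdot)$ is $\gamma(\xi)=\sqrt\pi\beta^{-1}e^{-\xi^2/(4\beta^2)}$. The real numbers
\[
a_j=\frac h{2\pi}\int_{-1/h}^{1/h}\frac{\hat f_h(\xi)}{\gamma(\xi)}e^{i\xi jh}\,d\xi
\]
satisfy $|a_j|\le Ch^{-s-2}$. Poisson summation gives
\[
\sum_{j\in\Z}a_jB(\beta(t-jh))=\frac1{2\pi}\int_{-1/h}^{1/h}\hat f_h(\xi)\sum_{k\in\Z}\frac{\gamma(\xi+2\pi k/h)}{\gamma(\xi)}e^{i(\xi+2\pi k/h)t}\,d\xi .
\]
The term $k=0$ is $f_h(t)$. For $k\ne0$ the ratio is at most $h^{(s+1)k^2}$, so the other terms contribute $O(h^s)$. For $|t|\le1$, the terms with $|jh|>2$ sum to $O(h^{-s-3}e^{-\beta^2})=O(h^s)$. After deleting them, at most $4/h+1\le K$ terms remain.
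\end{proof}

\begin{lemma}\label{lem:ops}
A lane can form an affine combination of $O(1)$ channels with moderate coefficients exactly, in $O(\log 2L)$ blocks. It can compute each of the following accurately in $O(L^{1/4})$ blocks:
\begin{enumerate}
\item[(i)] the product of two moderate numbers;
\item[(ii)] $g(t)$ for $t$ in a fixed compact interval, if $\|g^{(k)}\|_\infty\le C_kR^{k/20}$ there for all $k\ge0$;
\item[(iii)] $\cos t$ and $\sin t$ for moderate $t$;
\item[(iv)] $\lfloor t\rfloor$ and the fractional part $\{t\}$, if $t$ and $1/\operatorname{dist}(t,\Z)$ are moderate.
\end{enumerate}
\end{lemma}

\begin{proof}
A moderate number is a product of $O(\log2L)$ factors of size at most $P$. This gives the first claim.

(i) We have $\theta(0)-\theta(\eta t)=2e^{-1}\eta^2t^2+O(\eta^4t^4)$. With $\eta$ a large negative power of $R$, this computes squares accurately in $O(\log 2L)$ blocks. Products follow by polarization.

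(ii) Rescale the interval to $[-1,1]$. Suppose first that $L\le P$. Feed $\kappa(t)=B(t-2)$ to all hidden nodes of the lane. The map $\kappa$ is a diffeomorphism of $[-1,1]$ onto its image. Apply Lemma~\ref{lem:gauss} to $g\circ\kappa^{-1}$ in the second layer, with $s=k$ and $K\asymp P^{1/4}\ge R^{1/8}$. The error is at most $C_kR^{k/20-k/8}$, and the parameters are bounded by a power of $P$. Take $k$ large.

Suppose now that $L>P$. By Jackson's theorem, a polynomial of degree $D=\lceil L^{1/5}\rceil\ge R^{1/10}$ approximates $g$ within $C_kR^{-k/20}$. Its Chebyshev coefficients are bounded. Compute the Chebyshev polynomials by the recurrence $\mathrm{Ch}_{j+1}=2t\,\mathrm{Ch}_j-\mathrm{Ch}_{j-1}$, and accumulate the sum. An error $\delta$ per step causes an error of at most $j^2\delta$ in $\mathrm{Ch}_j$, because the Chebyshev polynomial of the second kind of degree $i$ is bounded by $i+1$. The cost is $O(D\log2L)=O(L^{1/4})$.

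A composition of boundedly many such operations is again computed accurately, since the exact operations have moderate Lipschitz constants. When an intermediate value with error $\delta$ has to stay in $[-1,1]$, we divide it by $1+\delta$.

(iii) Let $\mu=\lceil R^{1/40}\rceil$. By Markov's inequality, (ii) applies to $\mathrm{Ch}_\mu$ on $[-1,1]$. Choose a constant $j$ with $|t|\le\mu^j$ on the whole input range. Applying $\mathrm{Ch}_\mu$ $j$ times to $\cos(t/\mu^j)$ gives $\cos t$. A shift gives the sine.

(iv) Fix a smooth odd $\chi:\R\to[-1,1]$ with $\chi(y)\ge\min\{y,1\}$ for $y\ge0$. Boundedly many iterations of $y\mapsto\chi(R^{1/20}y)$ send $\sin\pi t$ to its sign $\varsigma=(-1)^{\lfloor t\rfloor}$. Now apply (i)--(iii) to the identity
\[
\{t\}=\frac12-\frac2\pi\arctan\frac{\varsigma\cos\pi t}{1+\varsigma\sin\pi t},
\]
whose denominator lies in $[1,2]$.
\end{proof}

By (iv), a lane can also divide moderate integers with remainder, since $\lfloor i/Q\rfloor=\lfloor(i+\frac12)/Q\rfloor$.

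\subsection{Storing and reading digits}

\begin{lemma}\label{lem:table}
There is an absolute constant $C_1$ with the following property. Let $K\le P$ and $\Lambda\ge1$, and let $v_{l,k}$, for $0\le l<\Lambda$ and $0\le k<K$, be vectors with entries in $[-P,P]$. Then $\Lambda$ blocks, each using $2K$ second-layer Gaussians, compute a smooth vector-valued function $F$ on $\R$ with
\[
F(5Kl+k)=v_{l,k},\qquad F'(5Kl+k)=0,\qquad \|F'\|_\infty,\ \|F''\|_\infty\le\Lambda P^{C_1}.
\]
They use one channel for the argument and one for each coordinate of $F$.
\end{lemma}

\begin{proof}
Let $\kappa(t)=B(1+t/K)$, $\kappa_k=\kappa(k)$ and $\beta=P^2$. Put
\[
g_{k,\pm}(y)=B\big(\beta(y-\kappa_k)\mp1\big)-B(-\beta\kappa_k\mp1),\qquad
F(t)=\sum_{l,k,\pm}a_{l,k,\pm}\,g_{k,\pm}\big(\kappa(t-5Kl)\big).
\]
Block $l$ adds the terms with index $l$ to the output channels and subtracts $5K$ from the argument.

For each coordinate, consider the linear equations $F(5Kl+k)=v_{l,k}$ and $F'(5Kl+k)/(\beta\kappa'(k))=0$. We compare their matrix with the block diagonal matrix whose blocks are
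\[
e^{-1}\begin{pmatrix}1&1\\2&-2\end{pmatrix}.
\]
The points $\kappa_k$ lie in $[e^{-4},e^{-1}]$ and are $c/K$ apart, and $|\kappa'(k)|\ge c/K$. So the entries of the difference between the two matrices are $O(e^{-cP^2})$ when row and column have the same index $l$. If these indices differ by $\lambda\ne0$, then $|1+k/K+5\lambda|\ge3|\lambda|$. At the corresponding point, $\kappa\le e^{-9\lambda^2}$ and $K|\kappa'|\le6|\lambda|e^{-9\lambda^2}$. Moreover $g_{k,\pm}(0)=0$, and $|g_{k,\pm}'|\le e^{-cP^2}$ on $[0,e^{-9}]$. These entries are therefore $O(e^{-cP^2}e^{-|\lambda|})$.

The absolute row sums of the difference are thus $O(Pe^{-cP^2})$, uniformly in $\Lambda$. The system has a solution with coefficients $O(P)$, and the derivative bounds follow.
\end{proof}

\begin{lemma}\label{lem:memory}
Let $G\le2d+1$ and $dGQ\le CPL^2$. Give each lane its own array of digits
\[
\sigma(i,g)\in\{0,\dots,\Gamma-1\},\qquad 0\le i<Q,\quad 0\le g<G .
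\]
There is a sequence of $O(\sqrt{dGQ/P}+dL^{1/3})$ blocks with the following property. Every lane whose input is within $1/4$ of an integer $i\in[0,Q)$ accurately produces $\sigma(i,0),\dots,\sigma(i,G-1)$, one after another. The results in one lane do not depend on the inputs of the others.
\end{lemma}

\begin{proof}
Put
\[
K_0=\lfloor mN/2\rfloor,\qquad Y=\sqrt{\frac{dGQ}{K_0n'}},\qquad \Lambda=\lceil Y/d\rceil,\qquad V=\lceil Y/G\rceil .
\]
Then $K_0\Lambda n'V\ge Q$ and $Y\asymp\sqrt{dGQ/P}=O(L)$. Pad the arrays with zeros, and write each address as
\[
i=k+K_0\big(l+\Lambda(\nu+n'j)\big),\qquad 0\le k<K_0,\quad 0\le l<\Lambda,\quad 0\le\nu<n',\quad 0\le j<V .
\]
Let $a'$ be a large constant, fixed in Step 4.

\emph{Step 1: correcting the address.} Each of $k,l,\nu,j$ has $O(\log2L)$ digits in base $\Gamma$, and the lane can compute each digit accurately. Lemma~\ref{lem:table} gives a one-block map $F$ with
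\[
|F(t)-y|\le P^{C_1}|t-y|^2\qquad\text{for }y=0,\dots,\Gamma-1 .
\]
Starting from an error of at most $P^{-C_1}/R$, the error after $s$ iterations is at most $R^{-2^s}$. Process the digits one at a time with $s=O(\log2L)$, and recombine them by exact affine operations. This yields $k,l,\nu,j$ with errors at most $R^{-a'L}$, in $O(L^{1/3})$ blocks.

\emph{Step 2: choosing seeds.} Lemma~\ref{lem:table} also gives a one-block map $S$ in each lane, with Lipschitz constant at most $P^{C_1}$. On the integers of $I=[0,8\Gamma-1]$, it equals $0$ at the even ones and $8\Gamma-1$ at the odd ones. Hence $S([8\sigma,8\sigma+1])\supseteq I$ for every digit $\sigma$. By backward induction, for each $(k,l,\nu)$ there is a \emph{seed} $z_{k,l,\nu}\in I$ whose iterates satisfy
\begin{equation}\label{eq:orbit}
S^{jG+g}(z_{k,l,\nu})\in[8\sigma(i,g),\,8\sigma(i,g)+1]\qquad\text{for all }0\le j<V,\ 0\le g<G .
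\end{equation}
Here $i$ is the address $(k,l,\nu,j)$. Let $\mathcal A$ be an affine bijection from $\theta([1,2])$ onto $I$. Define $w_{k,l,\nu}\in[1,2]$ by $\mathcal A(\theta(w_{k,l,\nu}))=z_{k,l,\nu}$.

\emph{Step 3: loading a seed.} In this step the lanes take turns, and each uses all hidden nodes. Apply Lemma~\ref{lem:table} with $K=K_0$ to the corrected value of $5K_0l+k$. This loads $w_{k,l,\nu'}$ into table channel $\nu'$, for all $\nu'<n'$. Compute $R^2\nu$ and the constant $R^2$, and use one shortcut to add $R^2(\nu-\nu')$ to table channel $\nu'$. Call the results $y_{\nu'}$. One block computes
\[
\mathcal A\Big(1-B\Big(\sum_{\nu'}B(y_{\nu'})\Big)\Big).
\]
The terms with $\nu'\ne\nu$ sum to at most $ne^{-R^2}\le R^{-a'L}$. So the result is within $R^{C-a'L}$ of $z_{k,l,\nu}$, where $C$ does not depend on $a'$. Store it in the lane and erase the table channels. All lanes together need $O(d\Lambda+d\log2L)$ blocks.

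\emph{Step 4: advancing the orbit.} The lanes again work in parallel. Let $\eta=P^{-C_1G-1}$, and apply $S$ a total of $VG=O(L)$ times. Choose $a'$ so large that the errors in all iterates, and the error in $Pj$, are at most $\eta^2$. For each $j'<V$, let $z$ be the iterate after $j'G$ steps, and add
\[
\theta\big(1+\eta z+P(j-j')\big)
\]
to an accumulator. This costs $O(1)$ blocks for each $j'$, because a bias updates $P(j-j')$. The terms with $j'\ne j$ sum to $O(e^{-P^2/2})$. This is at most $\eta^2$, since $G\le\sqrt P$. With $z^*=S^{jG}(z_{k,l,\nu})$, the accumulator therefore ends at
\[
\theta(1)+\theta'(1)\eta z^*+O(\Gamma^2\eta^2).
\]
An affine map, which takes $O(G)$ blocks, recovers $z^*$ with error $O(\Gamma^2\eta)\le P^{-C_1G}$.

\emph{Step 5: reading.} Start from the recovered value and apply $S$ again. For $g<G$, the $g$th iterate $z$ is within $1$ of the interval in \eqref{eq:orbit}. Hence $(z+4)/8\in\sigma(i,g)+[3/8,3/4]$, and Lemma~\ref{lem:ops}(iv) gives $\sigma(i,g)$ accurately.

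The total number of blocks is $O(d\Lambda+VG+dL^{1/3})=O(Y+dL^{1/3})$.
\end{proof}

\subsection{Evaluating many univariate functions}

\begin{lemma}\label{lem:batch}
For each integer $1\le J\le CPL^2$ and each $f$ with $\|f\|_{C^r[-1,1]}\le1$, there is a function $\Qu_Jf$ on $[-1,1]$ with a moderate Lipschitz constant such that
\[
\|f-\Qu_Jf\|_\infty\le C(J\log P)^{-r}
\]
and the following holds. Let $G\le2d+1$ and $dGJ\le CPL^2$. Give each lane an input $t\in[-1,1]$ and at most $G$ such functions $f$, each with a moderate coefficient $\lambda$ and a destination channel. Then
\[
O\big(\sqrt{dGJ/P}+dL^{2/5}\big)
\]
blocks accurately add all values $\lambda\,\Qu_Jf(t)$ to their destinations.
\end{lemma}

\begin{proof}
Extend $f$ to $\R$ with bounded $C^r$ norm. Put $b=\lfloor c\log P\rfloor\ge1$, with $c$ chosen below, and
\[
h=\frac1{bJ},\qquad H_l=\frac{2^l}J\quad\text{for }0\le l\le l_*=\lceil\log_2(2L)\rceil .
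\]
On each cell $H_l[i,i+1)$, let $\Pi_lf$ be the Taylor polynomial of $f$ of degree $\lceil r\rceil-1$ at the left endpoint. Set $\Pi_{l_*+1}f=0$. Then
\[
f=\sum_{l=0}^{l_*}(\Pi_lf-\Pi_{l+1}f)+(f-\Pi_0f).
\]

On a cell of level $l$, the $l$th summand is a polynomial in $\{t/H_l\}$. Its coefficients are $O(H_l^r)$ for $l<l_*$, and they are moderate for $l=l_*$. Round them to integer multiples of $2^{-l}h^r$. The total error is $O(h^r)$. In both cases the integers have size at most $P^{C(l+1)}$. Each is therefore a difference of two nonnegative integers with $O(l+1)$ digits in base $\Gamma$.

For the remainder, the functions $\xi\mapsto H_0^{-r}(f-\Pi_0f)(H_0(i+\xi))$ on $[0,1)$ lie in a fixed ball of $C^r[0,1]$. Such a ball contains a uniform $b^{-r}$-net with at most $e^{Cb}$ elements \citep{kt}. Choose $c$ so that $be^{Cb}\le\Gamma$. The index $\sigma$ of a nearest net element is then a single digit. On each interval $[j/b,(j+1)/b)$, replace that element by its Taylor polynomial at $j/b$. Up to an error $O(h^r)$, the remainder becomes
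\[
H_0^r\sum_{\alpha<r}\gamma_\alpha(b\sigma+j)\{t/h\}^\alpha,\qquad j=\lfloor t/h\rfloor-b\lfloor t/H_0\rfloor .
\]
Each $\gamma_\alpha$ is a fixed table with at most $\Gamma$ bounded entries. By Lemma~\ref{lem:table}, a lane can read it accurately in one block.

Call the resulting piecewise polynomial $Uf$. It is within $Ch^r$ of $f$, and its breakpoints lie in $h\Z$. Define
\[
\Qu_Jf(t)=\sum_{v\in\{0,h/2\}}\sin^2\Big(\frac{\pi(t+v)}h\Big)\,U[f(\cdot-v)](t+v).
\]
The two weights sum to one, and each vanishes at the breakpoints of the function it multiplies. This gives the error bound and the moderate Lipschitz constant.

It remains to compute $\Qu_Jf$. Fix $v$. The function $U[f(\cdot-v)]$ is a linear combination, with moderate coefficients, of $O(l+1)$ terms at each level $l$; we count the remainder at level $0$. Each term is a monomial times either a digit or a value of $\gamma_\alpha$, so it is $O(\Gamma)$. The digit is determined by $\lfloor(t+v)/H_l\rfloor$, which we shift to be nonnegative. This address takes $O(J2^{-l}+1)$ values, and it is the same for all $G$ functions of the lane. One use of Lemma~\ref{lem:memory} therefore supplies a given term for all functions in all lanes. After each digit we insert $O(1)$ operations from Lemma~\ref{lem:ops}.

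In this way a term is computed within $R^{-a}$ whenever $\operatorname{dist}((t+v)/h,\Z)\ge R^{-a-1}$. To control the remaining inputs, pass the computed term through
\[
y\mapsto\frac{\theta(1+\eta y)-\theta(1)}{\eta\,\theta'(1)},\qquad\eta=R^{-a-1}.
\]
This map changes values of size $O(\Gamma)$ by $O(R^{-a})$, and it is $O(R^{a+1})$ on all of $\R$. Multiply the result by the weight $\sin^2(\pi(t+v)/h)$, computed within $R^{-2a-2}$. For the exceptional inputs the weight is $O(R^{-2a-2})$. So the weighted term has error $O(R^{-a})$ for every $t$. Scale it and add it to its destination. As $a$ is arbitrary, the sums are computed accurately. The number of blocks is at most
\[
C\sum_{l=0}^{l_*}(l+1)\big(2^{-l/2}\sqrt{dGJ/P}+dL^{1/3}\big)=O\big(\sqrt{dGJ/P}+dL^{2/5}\big).\qedhere
\]
\end{proof}

\subsection{Cancelling the errors of the inner functions}

Let $u\in\KA$ and $\psi_q(\bm x)=\sum_p\phi_{q,p}(x_p)$. Put
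\[
J=\lceil PL^2/d^2\rceil,\qquad \varepsilon=(J\log P)^{-r}\asymp(d^2/T)^r .
\]
We claim that $O(L)$ blocks compute functions $\hat\psi_0,\dots,\hat\psi_{2d}$ with
\begin{equation}\label{eq:inner}
\sup_{\bm x\in\Omega}\sum_{q=0}^{2d}|\psi_q(\bm x)-\hat\psi_q(\bm x)|\le Cd^{3/2}\sqrt{\min\{d,\log T\}}\;\varepsilon .
\end{equation}
Assign $x_p$ to lane $p$. Lemma~\ref{lem:batch} with $G=2d+1$ accurately computes all sums $\sum_p\Qu_J\phi_{q,p}(x_p)$ in $O(L)$ blocks. Their total error is $O(d^2\varepsilon)$, which proves \eqref{eq:inner} if $\log T\ge d$.

Suppose that $\log T<d$. We apply Maurey's empirical method \citep{pisier} to the levels of a telescoping sum, in the spirit of \citet{rhee}. For $1\le i\le i_*=\lceil\log_{16}d\rceil$, put
\[
\Delta^i_{q,p}=\Qu_{4^iJ}\phi_{q,p}-\Qu_{4^{i-1}J}\phi_{q,p}.
\]
Since $r\ge1$ and $4^{i_*}\ge\sqrt d$, we have $\|\Delta^i_{q,p}\|_\infty\le C4^{-i}\varepsilon$ and
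\begin{equation}\label{eq:tail}
\sum_{q,p}\Big\|\phi_{q,p}-\Qu_J\phi_{q,p}-\sum_{i=1}^{i_*}\Delta^i_{q,p}\Big\|_\infty\le Cd^{3/2}\varepsilon .
\end{equation}

Fix $i$. Split $\{0,\dots,2d\}$ into $G_i=\lceil(2d+1)8^{-i}\rceil$ groups of size at most $8^i$. As $8^{i_*}\le8d$, we have $G_i\le Cd\,8^{-i}$. Independently for each $p$ and each group, select a uniformly random member $q$ of the group. Let $\lambda^i_{q,p}$ be the size of the group if $q$ is selected, and $0$ otherwise. Then $\mathbb E\lambda^i_{q,p}=1$. For fixed $\bm x$ and signs $\varsigma_q\in\{\pm1\}$, the quantity
\[
\sum_{q,p}\varsigma_q(\lambda^i_{q,p}-1)\Delta^i_{q,p}(x_p)
\]
is a sum of $dG_i$ independent centered variables, each bounded by $C2^i\varepsilon$. By Hoeffding's inequality, it exceeds $C2^i\varepsilon\sqrt{dG_i\,s}$ with probability at most $e^{-s}$.

The Lipschitz constants of the $\Delta^i_{q,p}$ and the number $1/\varepsilon$ are moderate. Up to an error $\varepsilon$, it is therefore enough to consider $\bm x$ in a grid of $R^{Cd}$ points. Take a union bound over this grid and the $2^{2d+1}$ sign vectors, with $s=C'd\log R$. Since $\log R\asymp\log T$, some selection satisfies
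\begin{equation}\label{eq:sample}
\sup_{\bm x\in\Omega}\sum_q\Big|\sum_p(\lambda^i_{q,p}-1)\Delta^i_{q,p}(x_p)\Big|\le C2^{-i/2}d^{3/2}\sqrt{\log T}\;\varepsilon .
\end{equation}

Fix such a selection for each $i$, and let $\hat\psi_q$ be an accurate computation of
\[
\sum_p\Big(\Qu_J\phi_{q,p}+\sum_{i=1}^{i_*}\lambda^i_{q,p}\Delta^i_{q,p}\Big)(x_p).
\]
Eqs.~\eqref{eq:tail} and \eqref{eq:sample} give \eqref{eq:inner}. At level $i$, only $G_i$ coefficients in each lane are nonzero, and $dG_i4^iJ\le C2^{-i}PL^2$. Two uses of Lemma~\ref{lem:batch} compute this level in $O(2^{-i/2}L+dL^{2/5})$ blocks. Since $d\le\sqrt L$, the sum over $i$ is $O(L)$. This proves the claim.

Finally, the right side of \eqref{eq:inner} is at most $Cd^4/T\le1$, so $|\hat\psi_q|\le2d$. Give lane $q$ the input $\hat\psi_q/(2d)$, the function $(2d)^{-r}\Phi_q(2d\,\cdot)$ and the coefficient $(2d)^r$. Apply Lemma~\ref{lem:batch} with $G=1$ and with $dJ$ in place of $J$. In $O(L)$ blocks we obtain $\sum_q\Phi_q(\hat\psi_q)$ with error $O(d\varepsilon)$. Each $\Phi_q$ is $1$-Lipschitz, so \eqref{eq:inner} completes the proof of Theorem~\ref{thm:upper}. \qed

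\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We use two published results.

\emph{Sudakov minoration for Bernoulli processes} \citep[Chapter~5]{talagrand}. Suppose that $v_1,\dots,v_S\in[-b,b]^k$ have pairwise Euclidean distances at least $a$. If $\bm y$ is uniform on $\{\pm1\}^k$, then
\[
\mathbb E\max_j\langle\bm y,v_j\rangle\ge c\min\{a\sqrt{\log S},\,a^2/b\},
\]
where $c>0$ is absolute.

\emph{Warren's theorem} \citep{warren}. If $S\ge W$, then $S$ real polynomials of degree at most $\Delta$ in $W$ variables realize at most $(4e\Delta S/W)^W$ sign vectors in $\{\pm1\}^S$.

\begin{lemma}\label{lem:packing}
For every integer $J\ge\max\{d,2\}$, the class $\KA$ contains at least $e^{cd^2J}$ functions with pairwise uniform distances at least $c\,d^{3/2}\sqrt{\min\{d,\log J\}}\,J^{-r}$.
\end{lemma}

\begin{proof}
Fix $\zeta\in C_c^\infty(-\frac12,\frac12)$ with $0\le\zeta\le1=\zeta(0)$. For small $c_0\in(0,1]$, all functions
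\begin{equation}\label{eq:bump}
f_\tau(t)=c_0J^{-r}\sum_{j=0}^{J-1}\tau_j\zeta(Jt-j),\qquad\tau\in\{\pm1\}^J,
\end{equation}
have $C^r$ norm at most $1$. If $d<128$, the functions $f_\tau(x_1)$ prove the lemma.

Let $d\ge128$ and $k=\lfloor d/2\rfloor$. Denote the first $2k$ variables by $x_1,\dots,x_k,y_1,\dots,y_k$. After decreasing $c_0$, choose $\Phi$ with $\|\Phi\|_{C^r}\le1$ and $\Phi(t)=c_0t^2$ on $[-2,2]$. For $\tau\in\{\pm1\}^{k\times k\times J}$, define
\[
u_\tau(\bm x,\bm y)=\sum_{q=1}^k\Phi\Big(y_q+\sum_{p=1}^kf_{\tau_{q,p}}(x_p)\Big)\in\KA .
\]
The arguments of $\Phi$ lie in $[-2,2]$, because $J\ge d$. Therefore
\[
u_\tau(\bm x,\bm y)-u_\tau(\bm x,-\bm y)=4c_0\sum_{q,p}y_qf_{\tau_{q,p}}(x_p).
\]
For two arrays $\tau,\tau'$, put $v_{p,j}=(\tau_{q,p,j}-\tau'_{q,p,j})_{q\le k}\in\{0,\pm2\}^k$. Given $\bm y\in\{\pm1\}^k$, choose each $x_p$ among the points $j/J$ so as to maximize $\langle\bm y,v_{p,j}\rangle$. Averaging over $\bm y$ gives
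\begin{equation}\label{eq:sep}
\|u_\tau-u_{\tau'}\|_\infty\ge2c_0^2J^{-r}\sum_{p=1}^k\mathbb E\max_j\langle\bm y,v_{p,j}\rangle .
\end{equation}
Every summand is nonnegative.

Let $S=\min\{J/2,e^{k/16}\}$. Call $p$ \emph{good} if at least $S$ of the vectors $v_{p,j}$ have pairwise Hamming distances at least $k/4$. For good $p$, Sudakov minoration with $a=\sqrt k$ and $b=2$ bounds the summand below by $c\sqrt{d\min\{d,\log J\}}$. So \eqref{eq:sep} gives the required separation whenever at least $k/2$ indices are good.

Fix $\tau'$ and choose $\tau$ uniformly at random. For a given $p$, inspect $v_{p,0},v_{p,1},\dots$ in order. Keep a vector if its Hamming distance from every vector kept so far is at least $k/4$. The coordinates of a new vector are independent, and each differs from any prescribed value with probability at least $1/2$. While fewer than $S$ vectors have been kept, Hoeffding's inequality bounds the conditional probability of a rejection by $Se^{-k/8}\le e^{-k/16}$. If $p$ is not good, at least $J/2$ such rejections occur. This has probability at most
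\[
2^Je^{-kJ/32}\le e^{-kJ/64}.
\]
These events are independent for different $p$. Hence fewer than $k/2$ indices are good with probability at most $2^ke^{-k^2J/128}\le e^{-k^2J/256}$.

Each array thus fails to be separated from at most a fraction $e^{-k^2J/256}$ of all arrays. A maximal separated family has at least $e^{k^2J/256}$ members.
\end{proof}

We now prove the theorem. Put $T'=PL^2\mathcal L$ and $J=\lceil C_2T'/d^2\rceil$, where $C_2\ge3$ will be chosen large. The constants below do not depend on $C_2$. Lemma~\ref{lem:packing} gives a family $\mathcal F\subset\KA$ with $\log|\mathcal F|\ge cd^2J$ and pairwise distances at least $8\delta$, where
\[
\delta=c\,d^{3/2}\sqrt{\min\{d,\log J\}}\,J^{-r}\le1,\qquad\log(1/\delta)\le C\log J .
\]
Suppose that $E(M)<\delta$. We bound $|\mathcal F|$ in two ways.

\emph{Covering the parameters.} A network has $W\le9PL$ parameters. By \eqref{eq:block}, each block is Lipschitz in its input with constant $(PM)^C$, and all channel values are at most $(PM)^{CL}$. The output is therefore Lipschitz in the parameters with constant $(PM)^{CL}$. A grid in $[-M,M]^W$ gives a $\delta$-net of $\mathcal N(M)$ whose cardinality has logarithm at most
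\begin{equation}\label{eq:cover}
CPL\big(L\log(PM)+\log(1/\delta)\big).
\end{equation}
Every member of $\mathcal F$ is within $2\delta$ of this net, and distinct members need distinct net elements. So \eqref{eq:cover} also bounds $\log|\mathcal F|$.

\emph{Counting sign vectors.} We replace the activation by a rational function, as in \citet{siu} and \citet{telgarsky}. Following \citet{cody}, take
\[
\tilde B(t)=\Big(\sum_{i=0}^Dt^{2i}/i!\Big)^{-1}.
\]
For $t^2\le D/8$, Taylor's formula gives $0\le\tilde B(t)-B(t)\le t^{2D+2}/(D+1)!\le e^{-D/8}$. Since $\tilde B$ decreases in $|t|$, it follows that $0\le\tilde B-B\le2e^{-D/8}$ on $\R$. Replacing $B$ by $\tilde B$ changes the output of a network by at most $(PM)^{CL}e^{-D/8}$. This is at most $\delta$ for
\[
D=\big\lceil C\big(L\log(PM)+\log J\big)\big\rceil .
\]
For fixed $\bm x$, the modified output is a rational function of the parameters with a positive denominator. To bound its degree, keep all quantities over a common denominator. A layer has at most $P$ Gaussians, so it raises a degree bound $\Delta\ge1$ to at most $\Delta+2PD(\Delta+2)+1\le8PD\Delta$. The final degree is at most $(8PD)^{2L}$.

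Functions in $\KA$ are bounded by $3d$ and are $3d^2$-Lipschitz in the maximum norm. Hence there is a grid of at most $J^{Cd}$ points on which the members of $\mathcal F$ are pairwise $7\delta$ apart. Their modified approximants are pairwise $3\delta$ apart on this grid. Take thresholds with spacing $\delta$ in $[-5d,5d]$, shifted to avoid the finitely many grid values of these approximants. Comparing all grid values with all thresholds gives distinct sign vectors for distinct members of $\mathcal F$. These are sign vectors of at most $J^{Cd}$ polynomials in the parameters. Warren's theorem, with polynomials repeated if necessary, gives
\[
\log|\mathcal F|\le CPL\big(L\log(PD)+d\log J\big).
\]

\emph{Conclusion.} We have $\mathcal L\ge\log P>1$ and $\log J\le C(\mathcal L+\log L)\log C_2$. Since $d\le\sqrt L$, it follows that
\[
d\log J\le CL\mathcal L\log C_2,\qquad \log(PD)\le C\log(PL\log M)\log C_2 .
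\]
The smaller of our two bounds therefore gives
\[
cC_2T'\le\log|\mathcal F|\le CT'\log C_2 .
\]
This is false for large $C_2$, so $E(M)\ge\delta$. Finally, $T'\ge d^4$ implies $\log J\ge\frac12\log T'$, and hence $\delta\ge c\,\varrho_{d,r}(T')$. \qed

\section{Proof of Theorem~\ref{thm:single}}
\label{app:single}

(a) By Lemma~\ref{lem:gauss}, all inner functions can be approximated within $\varepsilon=CN^{-r}$ using the same $N$ Gaussians in each variable. If $\varepsilon>1$, the zero network already satisfies the claim. Otherwise the approximate inner sums lie in $[-2d,2d]$. The same lemma, after rescaling, approximates each $\Phi_q$ on this interval within $(2d)^r\varepsilon$. The resulting function is a feedforward block, and its error is at most $(2d+1)\big(d+(2d)^r\big)\varepsilon\le Cd^{r+1}N^{-r}$.

(b) Constants in this part may depend on $d$. We treat exponentials on a finite set of inputs as new variables, as do \citet{bw}. The count of sign vectors is analogous to that of \citet{maiorov} for ridge functions.

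Consider the product grid
\[
x_p\in\{iJ^{-p}:0\le i<J\},\qquad p=1,\dots,d .
\]
On it, $x_1+\dots+x_d$ takes each value $j/J^d$, $0\le j<J^d$, exactly once. Use \eqref{eq:bump} with $J^d$ in place of $J$. The targets $f_\tau(x_1+\dots+x_d)$ belong to $\KA$. They realize all $2^{J^d}$ sign vectors on the grid, with values $\pm c_0J^{-dr}$.

After the scales and hidden biases are absorbed, a block is an affine function of $\bm x$ plus
\[
\sum_{q,j}w_{qj}\exp\Big(-\Big(\sum_p\chi_{qp}(x_p)-c_{qj}\Big)^2\Big)
=\sum_q\prod_{p,p'}e^{-\chi_{qp}(x_p)\chi_{qp'}(x_{p'})}\sum_jw_{qj}e^{-c_{qj}^2}\prod_pe^{2c_{qj}\chi_{qp}(x_p)}
\]
for some univariate functions $\chi_{qp}$. Regard the coefficients of the affine function, the numbers $w_{qj}e^{-c_{qj}^2}$, and the grid values of the remaining factors as independent variables. There are $W\le C(NJ+J^2)$ of them. Each of the $J^d$ grid values of the block is a polynomial of degree at most $d^2+d+1$ in these variables.

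If blocks realize all sign vectors on the grid, then Warren's theorem implies $J^d\le CW\le C'(NJ+J^2)$. For $d\ge3$ this fails when $J=\lceil C''N^{1/(d-1)}\rceil$ and $C''$ is large. Some sign vector $\tau$ is then realized by no block. The corresponding target is at distance at least $c_0J^{-dr}\ge c_{d,r}N^{-rd/(d-1)}$ from every block. \qed

\end{document}
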